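\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sump}{\sideset{}{'}\sum}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\begin{document}

\title{On the Symmetrized Pearson Test in Autoregression of Growing Order: the Threshold $n^{9/10}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A Gaussian autoregression is observed with outliers of intensity $\gamma n^{-1/2}$ and finite variance. It is fitted by least squares with an order $p\le n^{1-\delta}$, where $\delta>0$ is arbitrary. We ask how large $p$ may be before the symmetrized Pearson test of normality loses its level. If $p=o(n^{9/10})$, the limit law known for a fixed order remains valid, uniformly over autoregressions whose spectral density is bounded above and below. The exponent is exact. For a fixed autoregression fitted with $p\sim\kappa n^{9/10}$ we find the additional noncentrality explicitly, and for larger $p$ the true hypothesis is rejected with probability tending to one. The cause is a deficit of order $(p/n)^2$ in the variance of the residuals near the two ends of the sample. If these residuals are not counted, the test is valid for all $p\le n^{1-\delta}$.

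\section{Introduction and statement of the problem}

Normality of an autoregression is usually checked on the residuals of a fitted model. For a fixed order the effect of the fitting is well understood, see \cite{EN} and, for data with outliers, \cite{BP}. But the order is seldom known, and it is common to take it large.

Less is known when the number $p$ of parameters grows with the sample size $n$. Lee and Wei \cite{LW} treat the residual empirical process and tests of Gaussianity for an autoregression of slowly growing order. In linear regression, Chen and Lockhart \cite{CL} obtain the usual limit of this process when $p^3\ln^2p/n\to0$. Mammen \cite{M} shows that for $p^2/n\to\infty$ its bias can exceed its fluctuations. These papers deal with general error laws and with the whole empirical process. A particular test of normality may tolerate much more, and we determine how much for the test proposed by Boldin \cite{B1}.

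The model is the stationary autoregression
\[
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\quad t\in\mathbb Z, \tag{1.1}
\]
with unknown $\bm\beta=(\beta_1,\dots,\beta_p)^\top$ and $\nu$, and with i.i.d.\ innovations. As in \cite{B1}, the data follow a local version of the contamination scheme of \cite{MY}:
\[
y_t=v_t+w_t,\quad w_t=z_t\xi_t,\quad t=1-p,\dots,n. \tag{1.2}
\]
Here the $z_t$ are Bernoulli variables with parameter $\gamma_n=\min(1,\gamma n^{-1/2})$, the $\xi_t$ have an unknown law $\Pi$, and all $\e_t,z_t,\xi_t$ are independent. The hypothesis is
\[
H_\Phi\colon\ \e_1\sim N(0,\theta^2)\ \text{ for some }\theta>0,
\]
and $\theta_0$ denotes the true value. We allow $p$ and $\bm\beta$ to depend on $n$.

\medskip\noindent\textbf{Condition (A).} For fixed $\delta\in(0,1)$, $K>1$ and $\Gamma<\infty$,
\[
1\le p\le n^{1-\delta},\qquad K^{-1}\le\Big|1-\sum_{j=1}^p\beta_jz^j\Big|\le K\ \text{ for }|z|\le1,\qquad \gamma\le\Gamma .
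\]
The law $\Pi$ is fixed, and $\E\xi_1^2<\infty$.
\medskip

No sparsity or decay of the coefficients is required. We speak of a \emph{fixed autoregression} if $\bm\beta$ is a fixed vector of length $p_0$ completed by zeros, so that only the fitted order grows.

The test of \cite{B1} counts the residuals in cells symmetric about zero and estimates $\theta$ from the counts. Its limit law was found there for fixed $p$ and $n^{1/2}$-consistent estimators. Its local power is given in \cite{B2}, and the underlying expansion is proved in \cite{B3}. In our setting the least squares estimator has an error of order $(p/n)^{1/2}$, so these results do not apply.

The threshold turns out to be $n^{9/10}$, for the following reason. Each residual is very nearly normal. Symmetrization removes the effects of odd order, and the estimation of $\theta$ removes any change of variance common to all residuals. What remains is the inequality of their variances. We show that the variance is lowered by an amount of order $(p/n)^2$ on a fraction of order $p/n$ of the sample. The resulting scale mixture has excess kurtosis of order $(p/n)^5$, and the test notices it when it reaches $n^{-1/2}$.

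Theorems 2.1 and 2.2 are stated in Section 2 and proved in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the symmetrized frequencies}

Let $\hat\mu$ be the mean of all the observations (1.2), and let $\hat u_t=y_t-\hat\mu$. The residuals are
\[
\hat\e_t=\hat u_t-\hat\beta_1\hat u_{t-1}-\dots-\hat\beta_p\hat u_{t-p},\quad t=1,\dots,n,
\]
where $\hat{\bm\beta}$ minimizes $\sum_{t=1}^n\hat\e_t^{\,2}$. Fix $m>2$ and $0=x_0<x_1<\dots<x_m=\infty$, and put
\[
B_j=\{x:\ x_{j-1}\le|x|<x_j\},\qquad p_j(\theta)=2[\Phi(x_j/\theta)-\Phi(x_{j-1}/\theta)].
\]
Let $\ell=o(n)$ be a nonnegative integer and $n'=n-2\ell$. Denote by $\hat\nu_j$ the number of $t$ with $\ell<t\le n-\ell$ and $\hat\e_t\in B_j$. For $\ell=0$ these are the frequencies of \cite{B1}. For $\ell>0$ the fit still uses all the data.

Let $\hat{\bm\nu}$ and $\bm p(\theta)$ be the vectors with components $\hat\nu_j$ and $p_j(\theta)$, and let $\bm P(\theta)=\operatorname{diag}\bm p(\theta)$. With $\bm E_m$ the identity matrix, put
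\[
\bm\alpha=\frac{\bm P^{-1/2}\bm p'}{|\bm P^{-1/2}\bm p'|},\qquad
\bm\Psi(\theta)=(\bm E_m-\bm\alpha\bm\alpha^\top)\bm P^{-1/2}.
\]
The kernel of $\bm\Psi(\theta)$ is spanned by $\bm p'(\theta)$. Two shifts will appear. The first is the outlier shift $\bm\delta(\Pi)$ of \cite{B1}. Its $j$th component is
\[
\sum_{i=0}^p\big[\Prob(\e_1-\beta_i\xi_1\in B_j)-p_j(\theta_0)\big],\qquad\beta_0=-1 .
\]
Since the cells are symmetric and $\sum\beta_i^2\le K^2$, we have $|\bm\delta(\Pi)|\le C\,\E\xi_1^2$. The second shift $\bm d$ comes from the fitting. With $\varphi=\Phi'$, its $j$th component is
\[
\tfrac4{15}\big[\varphi'''(x_j/\theta_0)-\varphi'''(x_{j-1}/\theta_0)\big].
\]

\begin{Th}
Let $H_\Phi$ and Condition (A) hold. There is $\eta=\eta(\delta,K)>0$ such that the following is true with
\[
\Lambda_n=p^5n^{-9/2}e^{-\eta\ell/p}.
\]
There are nonrandom $\bar\theta_n\to\theta_0$ and $0\le V_n\le C\Lambda_n$, not depending on $\gamma$ or $\Pi$, for which
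\begin{gather*}
n^{-1/2}\bm\Psi(\bar\theta_n)(\hat{\bm\nu}-\bm\nu)=\bm\Psi(\theta_0)\big[\gamma\bm\delta(\Pi)+V_n\bm d\big]+o_P(1+\Lambda_n),\tag{2.1}\\
n^{1/2}\,|\hat{\bm\nu}/n'-\bm p(\bar\theta_n)|^2=o_P(1+\Lambda_n),\tag{2.2}
\end{gather*}
uniformly in $\bm\beta$ and $\gamma$. Here $\bm\nu$ is the vector of frequencies of the independent variables $\bar\theta_n\e_t/\theta_0$, $\ell<t\le n-\ell$. For a fixed autoregression with $\ell=0$ and $p\to\infty$ we have $V_n/\Lambda_n\to1$.
\end{Th}

\subsection{The Pearson type test for $H_\Phi$}

Let $\hat\theta_n$ maximize $\sum_j\hat\nu_j\ln p_j(\theta)$. It solves the equation $\sum_j\hat\nu_jp_j'(\theta)/p_j(\theta)=0$ used in \cite{B1}. The test rejects $H_\Phi$ when
\[
\hat\chi^2_n=\sum_{j=1}^m\frac{(\hat\nu_j-n'p_j(\hat\theta_n))^2}{n'p_j(\hat\theta_n)}
\]
exceeds the $(1-\alpha)$-quantile of the law $\chi^2_{m-2}$. We write $F_{m-2}(x,\lambda^2)$ for the chi-square distribution function with $m-2$ degrees of freedom and noncentrality $\lambda^2$, and $\bm\Psi=\bm\Psi(\theta_0)$.

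\begin{Th}
Let $H_\Phi$ and Condition (A) hold.

\textup{(i)} If $p=o(n^{9/10})$, or if $\ell/(p\ln n)\to\infty$, then
\[
\sup_{x,\bm\beta,\gamma}\big|\Prob(\hat\chi^2_n\le x)-F_{m-2}\big(x,\gamma^2|\bm\Psi\bm\delta(\Pi)|^2\big)\big|\to0 .
\]

\textup{(ii)} For a fixed autoregression with $\ell=0$ and $p/n^{9/10}\to\kappa\in(0,\infty)$,
\[
\sup_{x,\gamma}\big|\Prob(\hat\chi^2_n\le x)-F_{m-2}\big(x,|\bm\Psi(\gamma\bm\delta(\Pi)+\kappa^5\bm d)|^2\big)\big|\to0 .
\]

\textup{(iii)} For a fixed autoregression with $\ell=0$ and $p/n^{9/10}\to\infty$,
\[
n^9p^{-10}\hat\chi_n^2\to|\bm\Psi\bm d|^2\quad\text{in probability.}
\]
Moreover, $\bm\Psi\bm d\ne\bm0$ for every choice of the cells.
\end{Th}

Passing to subsequences, we get the following.

\begin{Corollary}
Consider a fixed Gaussian autoregression without outliers, fitted with an order $p\le n^{1-\delta}$. The level of the test with $\ell=0$ tends to $\alpha$ if and only if $p=o(n^{9/10})$. The level of the test with $\ell=\lceil p\ln^2n\rceil$ tends to $\alpha$ with no further condition on $p$.
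\end{Corollary}

In case (i) the test also stays qualitatively robust: its limiting levels tend to $\alpha$ as $\gamma\to0$, uniformly in $\bm\beta$ and in laws $\Pi$ with bounded second moment. The moment condition, absent in \cite{B1}, is there because we use least squares. Orders proportional to $n$ and the power of the test are not considered here.

\section{Proofs}

We replace the residuals by polynomials in the innovations (Section 3.2) and find their variances (Section 3.3). We then approximate their two-dimensional densities to within $o(1/n)$ (Section 3.4). This gives the mean and variance of the frequencies (Section 3.5).

Perturbing the inverse covariance matrix of a long autoregression goes back to \cite{Berk}. The iterated integration by parts in Section 3.4 is the method of \cite[Ch.~8]{NP}. The cancellation in Section 3.5 is an instance of the Hermite rank principle \cite{BM}.

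\subsection{Notation and convolution estimates}

By equivariance assume $\theta_0=1$ and $\nu=0$, and write $u_t=v_t$. Put
\[
c=p/n,\qquad\omega=c^{1/2}+n^{-1/4},\qquad J=[1-p,n].
\]
Both $c$ and $\omega$ decrease at least as fast as some negative power of $n$. All estimates below are uniform in $\bm\beta$, $\gamma$ and the time indices.

For a sequence $x$ on $\mathbb Z$, let $\|x\|_q$ be the norm of $\tilde x(\lambda)=\sum x_te^{it\lambda}$ in $L^q(d\lambda/2\pi)$. Thus $|x|=\|x\|_2$ is the Euclidean norm. Put $\check x_t=x_{-t}$, let $Q_I$ be the restriction to an interval $I$, and let $\iota$ be the unit of convolution. Let $b=(1,-\beta_1,\dots,-\beta_p)$, supported on $[0,p]$, and let $a$ be its convolution inverse. Then $u=a*\e$ and $\|a\|_\infty,\|b\|_\infty\le K$.

We call three kinds of operators \emph{elementary}: the $Q_I$, the reflection, and convolutions with nonrandom $g$ such that $\|g\|_\infty\le C$. This class is closed under adjoints. By the theorem of M.~Riesz, its members are bounded in $\|\cdot\|_q$, $2\le q<\infty$, uniformly in $I$. For $|I|=O(n)$ the norm of $Q_I$ in $\|\cdot\|_\infty$ is $O(\ln n)$. See \cite{Z} for both facts.

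Let $\Sigma$ be the covariance matrix of $(u_1,\dots,u_p)$. The Gohberg--Semencul formula \cite{GS} states that $\Sigma^{-1}=L_1L_1^\top-L_2L_2^\top$, where $L_1,L_2$ are the lower triangular Toeplitz matrices with first columns $(b_0,\dots,b_{p-1})$ and $(b_p,\dots,b_1)$. So $\Sigma^{-1}$ is a difference of two products of elementary operators.

For a random sequence we write $X=\cO(r)$ if $(\E\|X\|_q^q)^{1/q}\le C_qr$ for all $2\le q<\infty$. We use the same symbol for scalars. For a scalar, $X\prec r$ means that $X=\cO(n^{\epsilon}r)$ for each $\epsilon>0$. Elementary operators preserve $\cO(r)$. By H\"older's inequality, $\cO(r)*\cO(r')=\cO(rr')$, whatever the dependence between the factors. If $X=\cO(r)$ is supported on an interval of length $O(n)$, then $\|X\|_\infty\prec r$, by Nikolskii's inequality $\|X\|_\infty\le C_qn^{1/q}\|X\|_q$. For nonrandom $g$ with $\|g\|_\infty\le C$ we have
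\[
Q_I(g*\e)=\cO(|I|^{1/2}),\tag{3.1}
\]
because the Fourier transform is Gaussian with variance $O(|I|)$.

Let $M(x,x')$ be the matrix with entries $n^{-1}\sum_{s=1}^nx_{s-i}x'_{s-j}$, $1\le i\le p$, $0\le j\le p$. Its arguments will always be restricted to $J$. For $v$ supported on $[0,p]$,
\begin{align*}
nM(x,x')v&=Q_{[1,p]}\big(\check x*Q_{[1,n]}(x'*v)\big)\tag{3.2}\\
&=Q_{[1,p]}\Big(\rho(x,x')*v-\sum_\pm(x^\pm)^\vee*Q_\pm(x'^{\pm}*v)\Big).\tag{3.3}
\end{align*}
Here $\rho(x,x')=Q_{[-p,p]}(\check x*x')$, $Q_-=Q_{[1-p,0]}$ and $Q_+=Q_{[n+1,n+p]}$. The sequences $x^-$ and $x^+$ are the restrictions of $x$ to the first and the last $p$ points of $J$.

Let $x=g*\e$ and $x'=g'*\e$ be as in (3.1), and put $\Delta(x,x')=M(x,x')-\E M(x,x')$. At each frequency, $\tilde\rho(x,x')$ is a quadratic form in $\e$ with Hilbert--Schmidt norm $O(\sqrt{np})$. Hence $\rho-\E\rho=\cO(\sqrt{np})$. We apply (3.1) to the boundary terms of (3.3), and to independent copies of $x,x'$ in order to treat their expectations. This gives
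\[
\Delta(x,x')v=\cO(r\sqrt c\,)\quad\text{for every random }v=\cO(r),\tag{3.4}
\]
and likewise for the transpose. In the same way, the operator norms of $\Delta(x,x')$ in $|\cdot|$ and in $\|\cdot\|_\infty$ are $\prec\sqrt c$.

\subsection{Polynomial approximation of the residuals}

Regard $w$ as a sequence supported on $J$. Expanding the square shows that $\E\rho_h(w,w)^2=O(1)$ for $h\ne0$. So with probability at least $1-C/A$,
\[
\sum_t(|w_t|+w_t^2)\le A\sqrt n,\quad\ \sum_{h\ne0}\rho_h(w,w)^2\le Ap,\quad\ \sum_t|w^\pm_t|\le A\sqrt p.\tag{3.5}
\]
Until Section 3.6 we fix $A$ and \emph{condition on a sequence $w$ satisfying} (3.5). The estimates are uniform in such $w$.

Put
\[
T=-\Sigma^{-1}\Delta(u,u),\qquad\hat T=-\Sigma^{-1}[M(\hat u,\hat u)-\E M(u,u)].
\]
On $J$ we have $\hat u=u+\pi$, where $\pi=Q_J(w-\hat\mu)$ and $\hat\mu=\cO(n^{-1/2})$. Thus $|\pi|\prec n^{1/4}$, $\|\pi^\pm\|_\infty\prec\sqrt p$ and $\|\hat u\|_\infty\prec\sqrt n$. For each of the pairs $(u,\pi)$, $(\pi,u)$, $(\pi,\pi)$,
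\[
\|\rho\|_\infty\prec\sqrt{np},\qquad|\rho|\prec n^{1/4}\sqrt p+\sqrt n=\omega n^{3/4}.
\]
Indeed, for $\rho(w,w)$ this follows from (3.5). Each coordinate of $\rho(w,u)$ is $\cO(|w|)$, and $\rho(w,u)=\cO(\sqrt p\sum|w_t|)$ by (3.1). The terms containing $\hat\mu$ have coordinates $\cO(1)$. Now (3.3) gives the operator bounds
\[
\|T\|_{q\to q}+\|\hat T\|_{q\to q}\prec\sqrt c\quad(q=2,\infty),\qquad\|\hat T-T\|_{\infty\to2}\prec\omega n^{-1/4}.\tag{3.6}
\]

The normal equations for $\hat b=(1,-\hat\beta_1,\dots,-\hat\beta_p)$ are $M(\hat u,\hat u)\hat b=0$. Since $\E M(u,u)b=0$, they read $\hat b=b+\hat T\hat b$. Take $L=\lceil20/\delta\rceil$ and define, for $1\le t\le n$,
\[
b^*=\sum_{k=0}^L\hat T^kb,\quad e_t=(b^**\hat u)_t,\qquad b^0=\sum_{k=0}^LT^kb,\quad e^0_t=(b^0*u)_t .
\]
With probability tending to one, $\|\hat T\|_{2\to2}\le n^{-\delta/4}$ and $|\hat u|\le n$. Then $\hat b$ is unique and, for large $n$,
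\[
\max_t|\hat\e_t-e_t|\le n^{-3}.\tag{3.7}
\]
The polynomial $e_t^0$ is odd in $\e$, so its mean is zero. Put
\[
\mu_t=\E e_t,\qquad\sigma_t^2=\Var e_t,\qquad S_t=\Var e^0_t,\qquad X_t=(b*w)_t.
\]
Below, $\nabla$ is the gradient in $\e$, and $D_g$ is the derivative in the direction $g$.

\begin{Lemma}
We have $|\nabla(e_t-\e_t)|\prec\omega$ and $\Var(e_t-\e_t)\prec\omega^2$. If each of $F,F'$ is one of the sequences $e,\e$ on $[1,n]$, then
\[
\sum_{t\ne s}\Cov(F_t,F'_s)^2\prec\omega^2n.\tag{3.8}
\]
Moreover,
\[
\sum_{t=1}^n\big[(\mu_t-X_t)^2+(\sigma_t-\sqrt{S_t})^2\big]\prec\omega^2\sqrt n.\tag{3.9}
\]
\end{Lemma}

\begin{proof}
Let $|g|=1$. Then $g'=D_g\hat u$ satisfies $|g'|\le K$, and $(b*g')_t=g_t+O(n^{-1/2})$ on $[1,n]$. By (3.2), $\sup_g\|D_g\hat T\|_{\infty\to2}\prec n^{-1/2}$. With (3.6) this gives $\sup_g|D_gb^*|\prec n^{-1/2}$. Now
\[
D_ge=(D_gb^*)*\hat u+(b^*-b)*g'+b*g',
\]
where $\|b^*-b\|_\infty\prec\sqrt c$ and $|Q_{[t-p,t]}\hat u|\prec\omega\sqrt n$. Hence $|\nabla(e_t-\e_t)|\prec\omega$ and $\sup_g|D_ge|\prec1$.

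The Gaussian Poincar\'e inequality $\Var Y\le\E|\nabla Y|^2$ now gives $\Var(e_t-\e_t)\prec\omega^2$ and $\|\Cov F'\|_{2\to2}\prec1$. For $t\ne s$,
\[
\Cov(F_t,F_s')=\Cov(F_t-\e_t,F'_s)+\Cov(\e_t,F_s'-\e_s).
\]
Since $\sum_s\Cov(Y,F'_s)^2\le\|\Cov F'\|_{2\to2}\Var Y$ for any $Y$, (3.8) follows.

Finally, on $[1,n]$,
\[
e-e^0-X=(b^*-b^0)*\hat u+(b^0-b)*\pi-\hat\mu\textstyle\sum_jb_j .
\]
By (3.6) and telescoping, $|b^*-b^0|\prec\omega n^{-1/4}$. So the right side has Euclidean norm $\prec\omega n^{1/4}$, which implies (3.9).
\end{proof}

\subsection{The variances of the residuals}

Put $\tau_t=\min(t-1,n-t)/p$.

\begin{Lemma}
There are $\eta=\eta(\delta,K)>0$ and a number $S_*$ with $|S_*-1|\prec\omega$ such that
\[
|S_t-S_*|\le Cc^2e^{-\eta\tau_t}.\tag{3.10}
\]
For a fixed autoregression with $p\to\infty$, uniformly in $t$,
\[
S_t-S_*=-c^2(1-\tau_t^2)_++o(c^2).\tag{3.11}
\]
\end{Lemma}

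\begin{proof}
In this proof ``const'' denotes quantities that do not depend on $t$. We have
\[
S_t=\sum_{k,l\le L}\E\,(T^kb*u)_t(T^lb*u)_t .
\]
Put $N=k+l$. The term with $N=0$ equals $1$. With $\bm u_t=(u_{t-1},\dots,u_{t-p})^\top$, each term with $N=1$ equals $-n^{-1}\sum_s\E\,\e_t\e_s\bm u_t^\top\Sigma^{-1}\bm u_s=-c$, since only $s=t$ contributes. From now on $N\ge2$.

\emph{Step 1: reduction to a finite range.} Let $\varrho=1-K^{-4}$. The identity
\[
1/\tilde b=K^{-2}\,\overline{\tilde b}\,\sum_{i\ge0}(1-K^{-2}|\tilde b|^2)^i
\]
gives $a=\sum_i\varrho^ia^{(i)}$, where $\|a^{(i)}\|_\infty\le1$ and $a^{(i)}$ is supported on $[-(i+1)p,(i+1)p]$. Substitute this series for each of the $2N+2$ occurrences of $u=a*\e$. We obtain a sum, with weights $\varrho^{i_1+\dots+i_{2N+2}}$, of terms
\[
f(t)=\sum_{i,j=0}^p\E\,U_iU'_j\langle g_i,\e\rangle\langle g'_j,\e\rangle,\qquad U=T_1\cdots T_kb,\quad U'=T_{k+1}\cdots T_Nb .
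\]
Each $T_r$ has the form $-\Sigma^{-1}\Delta(x,x')$, where $x,x'$ are among the sequences $a^{(i_h)}*\e$. The scalar products are values of such sequences at the times $t-i$ and $t-j$. Put $R=1+\max_hi_h$.

Expand $f(t)$ in matrix entries. We get expectations of products of $N+1$ quadratic factors. One factor is attached to the time $t$, and the others to summation times $s_1,\dots,s_N\in[1,n]$. Write each expectation as a sum of products of joint cumulants of these factors. The cumulant containing the first factor is invariant under a common shift of its times. It vanishes unless these times are all within $4NRp$ of $t$. The other cumulants do not involve $t$. Hence
\[
f(t)\ \text{ is constant on the set }\{t:\ \tau_t\ge4NR\}.\tag{3.12}
\]

\emph{Step 2: the size of $f(t)$.} Write $D_i,D_j'$ for the derivatives along $g_i,g_j'$. Gaussian integration by parts gives $f(t)=\text{const}+\sum_{i,j}\E D_iD'_j(U_iU'_j)$, that is,
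\begin{align*}
f(t)=\text{const}&+\E\Big(\sum_iD_iU_i\Big)\Big(\sum_jD'_jU'_j\Big)+\E\sum_{i,j}D'_jU_i\,D_iU'_j\\
&+\E\sum_{i,j}\big(U'_jD'_jD_iU_i+U_iD_iD'_jU'_j\big).\tag{3.13}
\end{align*}
Call a direction \emph{local} if it is $\cO(1)$ and is supported on a nonrandom interval of length $O(Rp)$. When one argument of $M$ is differentiated in a local direction, the other may be restricted to an interval of length $O(Rp)$. So (3.1), (3.2) and (3.4) show that, for local $g$ and $g'$, the operators
\[
T_r,\quad D_gT_r,\quad D_gD_{g'}T_r\qquad\text{multiply $\cO$-bounds by}\qquad\sqrt c,\quad\sqrt{Rc/n},\quad 1/n,
\]
respectively. The same holds for their transposes. Also, if $v,v'=\cO(1)$ are held fixed, (3.2) gives
\[
\nabla\langle v',T_rv\rangle=\cO(n^{-1/2}),\qquad\nabla\langle v',(D_gT_r)v\rangle=\cO(n^{-1}).
\]

We apply these rules to (3.13). They give $\nabla D_iU_i=\cO(\sqrt R\,n^{-1}c^{(k-1)/2})$. The sum $\sum_iD_iU_i$ is odd in $\e$, so by Poincar\'e's inequality its $L^2$ norm is $O(\sqrt R\,c^{(k+1)/2})$. Thus the first expectation is $O(Rc^{1+N/2})$.

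Next, $|D_j'U|=\cO(\sqrt{R/n}\,c^{k/2})$, and similarly for $|D_iU'|$. By the Cauchy--Schwarz inequality the second expectation is also $O(Rc^{1+N/2})$.

In the third expectation, $\sum_jU_j'D_j'D_iU_i$ is the second differential of $U_i$ evaluated at $g_i$ and $\sum_jU'_jg'_j$. The latter vector is $c^{l/2}$ times a local direction. The other summand is symmetric. After summing over $i$, the terms in which two different $T_r$ are differentiated give $O(Rc^{1+N/2})$. Let $f_1(t)$ be the total of the terms in which one $T_r$ is differentiated twice. We have proved that
\[
f(t)=\text{const}+f_1(t)+O(Rc^{1+N/2}),\qquad f_1(t)=O(c^{(N+1)/2}).\tag{3.14}
\]
For $N=2$ we have $f_1=0$, because $D_iD'_jT_r$ is nonrandom and the remaining factor is centered.

So $f(t)=\text{const}+O(Rc^2)$ for all $N\ge2$. By (3.12), the constant can be chosen so that the error vanishes for $\tau_t\ge4NR$. Summing with the geometric weights proves (3.10). The bound on $S_*-1$ then follows from (3.9) and $|\sigma_t-1|\prec\omega$.

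\emph{Step 3: reduction to white noise.} Let the autoregression be fixed. By (3.14), up to $\text{const}+O(c^{5/2})$ we need only the terms with $N=2$ and the parts $f_1$ of the terms with $N=3$. For $i,j\ge0$ put
\[
W_{ij}=\e_{t-i}\e_{t-j}-I(i=j),\qquad Z_{ij}=n^{-1}\sum_{s=1}^n\e_{s-i}\e_{s-j}-I(i=j).
\]
Let $\Omega$ be the orthogonal projection onto the span of the sequences $(a_{i-j})_{i\ge0}$, $1\le j\le p$. Their Gram matrix is $\Sigma$, so $a*(Tv)=-\Omega Z(a*v)$. Hence $a*T^kb=(-\Omega Z)^k\iota$, and
\begin{align*}
S_t=\text{const}&+2\E(W\Omega Z\Omega Z)_{00}+\E(Z\Omega W\Omega Z)_{00}\\
&-2\E_2(W\Omega Z\Omega Z\Omega Z)_{00}-2\E_2(Z\Omega W\Omega Z\Omega Z)_{00}+O(c^{5/2}).\tag{3.15}
\end{align*}
Here $\E_2$ of a product of four entries is the sum, over their three pairings, of the products of the two covariances. These terms are the parts $f_1$, because the second derivative of an entry of $Z$ in $\e_{t-i},\e_{t-j}$ equals its covariance with $W_{ij}$.

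Each expectation of a product of entries in (3.15) is $O(n^{-2})$. Two entries are uncorrelated unless their lags $|i-j|$ coincide.

The span of $u_{t-1},\dots,u_{t-p}$ is the orthogonal sum of the span of $\e_{t-1},\dots,\e_{t-p+p_0}$ and the span of $u_{t-p+p_0-1},\dots,u_{t-p}$. Since $a$ is fixed and decays geometrically, the absolute values of the entries of $\Omega-Q_{[1,p]}$ have a bounded sum. Replacing every $\Omega$ in (3.15) by $Q_{[1,p]}$ therefore costs $O(p/n^2)=o(c^2)$. This is clear for the error terms with at most one free index. If two indices are free, the term is of type $\E_2$, and the equality of lags leaves only $O(p)$ values for the pair.

\emph{Step 4: counting.} All indices now run over $[1,p]$. We ignore sets of $O(p)$ index values, such as $i=j$ in the double sums.

In $\E W_{0i}Z_{ij}Z_{j0}$ the two summation times must be $(t,t)$ or $(t+j,t-i+j)$. In $\E Z_{0i}W_{ij}Z_{j0}$ they must be $(t,t)$ or $(t-j,t-i)$.

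In $\E_2W_{0i}Z_{ik}Z_{kj}Z_{j0}$ and $\E_2Z_{0i}W_{ik}Z_{kj}Z_{j0}$ the lags are $i,|i-k|,|k-j|,j$. Pairing the first with the second forces $k=2i=2j$, which we ignore. Pairing the first with the fourth forces $i=j$, and the result does not depend on $t$. Pairing the first with the third forces $k=i+j$. Then the entry of $Z$ paired with $W$ contributes only through the summation time $t+j$ in the first product, and $t-i$ in the second. The other covariance is $n^{-1}(1+O(c))$.

All summation times must lie in $[1,n]$. Therefore
\[
n^2S_t=\text{const}+2A_1+A_2-2A_3-2A_4+o(p^2),
\]
where $A_r$ is the number of pairs $(i,j)\in[1,p]^2$ satisfying the condition in the table. The table also gives $A_r/p^2$ up to $o(1)$, with $\tau=\min(\tau_t,1)$.
\[
\begin{array}{c|l|c|c}
 &\text{condition}&t\le n/2&t>n/2\\\hline
A_1&i-j<t,\ j\le n-t&1-(1-\tau)^2/2&\tau\\
A_2&i<t,\ j<t&\tau^2&1\\
A_3&i+j\le p,\ j\le n-t&1/2&\tau-\tau^2/2\\
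A_4&i+j\le p,\ i<t&\tau-\tau^2/2&1/2
\end{array}
\]
In both columns the required combination equals $\tau^2$. So $S_t=\text{const}+c^2\min(\tau_t,1)^2+o(c^2)$. Applying (3.10) at $t=\lfloor n/2\rfloor$ identifies the constant and proves (3.11).
\end{proof}

\subsection{The joint density of two residuals}

Put $\bar\theta_n=\sqrt{S_*}$. From now on each of $F,F'$ is one of the sequences $e$, $\bar\theta_n\e$. Let $F_t^\sharp=F_t+n^{-3}\zeta_t$, where the $\zeta_t$ are new independent standard normal variables. For $t\ne s$, let $\bm\mu$ and $\bm C$ be the mean and the covariance matrix of $(F_t,F'_s)$. By Lemmas 3.1 and 3.2, $\bm C$ tends uniformly to the identity. Let $\varphi_{\bm\mu,\bm C}$ be the corresponding normal density.

\begin{Lemma}
There are homogeneous polynomials $P_3,P_4$ in two variables, of degrees $3$ and $4$ and with coefficients $O(n^{-1/2})$ and $O(n^{-1})$, such that the density of $(F_t^\sharp,F_s'^\sharp)$ equals
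\[
P(\partial_{\bm\mu})\varphi_{\bm\mu,\bm C}+O(n^{-4/3}),\qquad P=1+P_3+P_4+P_3^2/2,
\]
uniformly on $\mathbb R^2$. The marginal densities have the same expansion, with $P(\cdot,0)$ and $P(0,\cdot)$.
\end{Lemma}

\begin{proof}
For polynomials $Y,G$ in finitely many linear functionals of $\e$, put
\[
[Y,G]=\int_0^1\big\langle\nabla Y(\e),\ \E'(\nabla G)(x\e+\sqrt{1-x^2}\,\e')\big\rangle\,dx,
\]
where $\E'$ averages over an independent copy $\e'$. For smooth $f$ with bounded derivative,
\[
\E\,Gf(Y)=\E G\;\E f(Y)+\E\,[Y,G]f'(Y).\tag{3.16}
\]
This is \cite[Theorem 2.9.1]{NP} combined with Mehler's formula.

Call a \emph{word} any sequence built from $\iota$, $n^{-1/2}Q_Ju$ and independent copies of the latter by a bounded number of additions, convolutions and elementary operators. Every word is $\cO(1)$. Say that $G$ has \emph{order} $k$ if $n^{k/2}G$ is an average of $\langle W,\iota\rangle$, where $W$ is a word and the average is over the copies and over auxiliary parameters. Then $G=\cO(n^{-k/2})$.

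Differentiation along $g$ replaces one occurrence of $n^{-1/2}Q_Ju$ at a time by $n^{-1/2}Q_J(a*g)$. Taking adjoints, we see that $n^{(k+1)/2}\nabla G$ is an average of words. Hence the bracket of variables of orders $k$ and $k'$ has order $k+k'+2$.

The sequence $n^{-1/2}\hat u$ is a word. Indeed, $\|w\|_\infty\le A\sqrt n$, and the mean over $J$ is obtained by convolution with $|J|^{-1}I(|t|\le|J|)$. By (3.2) and the formula for $\Sigma^{-1}$, $b^*$ is a word too. So $F_t$ and $F_s'$ have order $-1$.

Let $Y=\lambda_1F_t+\lambda_2F'_s$, $G_1=Y$ and $G_{k+1}=[Y,G_k]$. Then $G_k$ is homogeneous of degree $k$ in $\lambda$, and $G_k/|\lambda|^k$ has order $k-2$. Also $\E G_2=\Var Y$. Put $P_k(\lambda)=\E G_k/k$. For $\phi(x)=\E e^{ixY}$ and $0\le x\le1$, four applications of (3.16) give
\[
\phi'(x)=\phi(x)\sum_{k=1}^4i^kx^{k-1}\E G_k+O(|\lambda|^5n^{-3/2}).
\]
Solving this equation, we find for $|\lambda|\le n^{1/100}$ that
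\[
\E e^{iY}=e^{i\lambda^\top\bm\mu-\lambda^\top\bm C\lambda/2}P(i\lambda)+O\big((1+|\lambda|)^{12}n^{-3/2}\big).
\]
The integral of the error over this disc is $O(n^{-4/3})$.

Now let $|\lambda|>n^{1/100}$. Put $Z=(\lambda_1\e_t+\lambda_2\e_s)/|\lambda|=\langle g,\e\rangle$, and write $\e=\e^\perp+Zg$. Then $Y/|\lambda|=f(Z)$, where $f$ is a polynomial of bounded degree whose coefficients depend only on $\e^\perp$. By Lemmas 3.1 and 3.2, $f'(Z)-1\prec\omega$. Since $g$ is a word, $f^{(k)}(Z)=\cO(n^{-1/2})$ for $k\ge2$. By Taylor's formula, $f'(0)-1$ and all $f^{(k)}(0)$, $k\ge2$, are $\prec\omega$.

So, outside a set of $\e^\perp$ of probability $O(n^{-10})$, we have $f'\ge1/2$ on $[-2\ln n,2\ln n]$, and all derivatives of $f$ are bounded there. In the integral over $Z$ insert a smooth cutoff supported on this interval and equal to one on $[-\ln n,\ln n]$. Repeated integration by parts gives $\E e^{iY}=O(n^{-10})$.

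The smoothing multiplies the characteristic function by $\exp(-n^{-6}|\lambda|^2/2)$. So the region $|\lambda|>n^{1/100}$ contributes $O(n^{-4})$, and Fourier inversion proves the expansion. The marginals are treated in the same way, with $\lambda_2=0$ or $\lambda_1=0$.
\end{proof}

In particular, the variables $F_t^\sharp$ have bounded densities. With probability $1-O(1/n)$, none of them lies within $n^{-2}$ of a cell boundary. By (3.7), we may therefore compute $\hat{\bm\nu}$ from $e_t^\sharp$, and $\bm\nu$ from $(\bar\theta_n\e_t)^\sharp$.

\subsection{Means and variances of the frequencies}

A prime on a sum restricts its time indices to $(\ell,n-\ell]$. Put
\[
r_n=\sqrt n\,(1+\Lambda_n),\qquad V_n=\tfrac{15}{16}\,n^{-1/2}\sump(S_t-S_*)^2 .
\]
Note that $r_n=o(n)$. By (3.10),
\[
V_n\le C\Lambda_n,\qquad\Big(\sump|S_t-S_*|\Big)^2\le Cc\,nr_n.\tag{3.17}
\]
For a fixed autoregression with $\ell=0$ and $p\to\infty$, (3.10), (3.11) and dominated convergence give
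\[
\sum_t(S_t-S_*)^2\sim2pc^4\int_0^1(1-\tau^2)^2d\tau=\tfrac{16}{15}\,pc^4 .
\]
This is the assertion $V_n/\Lambda_n\to1$.

Put $d_t=\min(1,|\mu_t|)+|\sigma_t^2-S_*|$. Since $|X|\le K|w|$, (3.9) and (3.17) give
\[
\sump\mu_t^2=O(\sqrt n),\qquad\sump d_t^2=O(r_n),\qquad\sump d_t=O(\sqrt{nr_n}).\tag{3.18}
\]

Let $\psi$ be a linear combination, with bounded coefficients, of the indicators of the cells. Subtracting a constant, we may assume that $\psi$ has compact support. Put $h(x,v)=\E\psi(x+\sqrt v\,\e_1)$. For $v$ near $1$ this function has bounded derivatives of every order. It is even in $x$ and satisfies $\partial_vh=\frac12\partial_x^2h$.

Call $\psi$ \emph{balanced} if $\partial_vh(0,S_*)=0$. The components of $\bm\Psi(\bar\theta_n)(I(x\in B_j))_{j\le m}$ are balanced, because $\bm\Psi(\bar\theta_n)\bm p'(\bar\theta_n)=\bm0$.

Let $h_t^{(k)}$ be $\partial_x^kh$ evaluated at the mean and variance of $F_t$, and define $h_s^{(k)}$ similarly from $F'_s$. Then
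\[
h_t',h_t'''=O(d_t);\qquad\text{for balanced $\psi$ also }\ h_t''=O(d_t),\quad h_t'=O(d_t^2).\tag{3.19}
\]

\emph{Variances.} Let $t\ne s$ and $C_{ts}=\Cov(F_t,F_s')$. The integral of $\psi\otimes\psi$ against $\varphi_{\bm\mu,\bm C}$ is $h_th_s+C_{ts}h_t'h_s'+O(C_{ts}^2)$. Its derivatives in $\bm\mu$ differ from those of $h_th_s$ by $O(|C_{ts}|)$.

The polynomial $P(\lambda_1,\lambda_2)-P(\lambda_1,0)P(0,\lambda_2)$ contains only mixed monomials. Those of degree $3$ have coefficients $O(n^{-1/2})$. Those of degrees $4$ to $6$ have coefficients $O(n^{-1})$, and the others $O(n^{-3/2})$. So Lemma 3.3 bounds $|\Cov(\psi(F_t^\sharp),\psi(F_s'^\sharp))|$ by a constant times
\begin{align*}
&C_{ts}^2+n^{-1/2}|C_{ts}|+n^{-4/3}+|C_{ts}|d_td_s\\
&\qquad+n^{-1/2}\big(|h_t'h_s''|+|h_t''h_s'|\big)+n^{-1}\sum_{k=1}^3\big(|h_t^{(k)}|+|h_s^{(k)}|\big).
\end{align*}
Sum this over $t\ne s$ in $(\ell,n-\ell]$. By (3.8), (3.18) and the Cauchy--Schwarz inequality, the first line gives $o(r_n^2)$. By (3.18) and (3.19), the second line gives $O(n\sqrt{r_n})$ in general, and $O(r_n^{3/2})$ for balanced $\psi$.

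For the diagonal terms, note that $n^{-1}\sum'\E(e_t-\bar\theta_n\e_t)^2\to0$ and that $\psi$ is a step function. Hence $\sum'\E[\psi(e_t^\sharp)-\psi((\bar\theta_n\e_t)^\sharp)]^2=o(n)$. Altogether,
\begin{gather*}
\Var\sump\psi(e_t^\sharp)=o(nr_n)\quad\text{for every }\psi,\tag{3.20}\\
\Var\sump\big[\psi(e_t^\sharp)-\psi((\bar\theta_n\e_t)^\sharp)\big]=o(r_n^2)\quad\text{for balanced }\psi.\tag{3.21}
\end{gather*}

\emph{Means.} By Lemma 3.3 and (3.19),
\[
\E\psi(e_t^\sharp)=h(\mu_t,\sigma_t^2)+O(n^{-1/2}d_t+n^{-1}),
\]
and these errors sum to $O(\sqrt{r_n})$. For every $\psi$,
\[
|h(\mu_t,\sigma_t^2)-h(0,S_*)|\le C\big(\mu_t^2+|\sigma_t^2-S_t|+|S_t-S_*|\big).
\]
By (3.9), (3.17) and (3.18), the right side sums to $o(\sqrt{nr_n})$. With (3.20) this gives
\[
|\hat{\bm\nu}-n'\bm p(\bar\theta_n)|^2=o_P(nr_n).\tag{3.22}
\]

For balanced $\psi$ put $H(x)=h(x,1)-h(0,1)$. Since $\sigma_t\to1$ uniformly,
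\begin{align*}
h(\mu_t,\sigma_t^2)-h(0,\sigma_t^2)&=H(\mu_t)+o(1)\mu_t^2,\\
h(0,\sigma_t^2)-h(0,S_*)&=\tfrac18\big[\partial_x^4h(0,1)+o(1)\big](\sigma_t^2-S_*)^2 .
\end{align*}
We have $|H'(x)|\le C|x|$. So by (3.9) and the Cauchy--Schwarz inequality, replacing $\mu_t$ by $X_t$ and $\sigma_t^2$ by $S_t$ changes the sums by $o(r_n)$. With (3.21) we obtain
\[
\sump\big[\psi(\hat\e_t)-\psi(\bar\theta_n\e_t)\big]=\sump H(X_t)+\tfrac2{15}\sqrt n\,V_n\,\partial_x^4h(0,1)+o_P(r_n).\tag{3.23}
\]

\subsection{Proof of Theorem 2.1}

The constant $A$ in (3.5) is arbitrary, so (3.22) and (3.23) also hold unconditionally. Relation (3.22) is (2.2).

Apply (3.23) to the components of $\bm\Psi(\bar\theta_n)(I(x\in B_j))_{j\le m}$. On the right side we may replace $\bm\Psi(\bar\theta_n)$ by $\bm\Psi(1)$, because $\sum X_t^2=O_P(\sqrt n)$. The second term then becomes $\sqrt n\,V_n\bm\Psi\bm d$. The function $H$ no longer depends on $n$. It is Lipschitz, and $|H(x)|\le C\min(1,x^4)$. To get (2.1), it remains to show that
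\[
n^{-1/2}\sump H(X_t)-\gamma\sum_{j=0}^p\E H(b_j\xi_1)=o_P(1).\tag{3.24}
\]

Fix $\vartheta\in(0,1)$. Write $X_t=X_t'+X_t''$, where $X'_t$ collects the terms $b_jw_{t-j}$ with $|b_j|>\vartheta$. There are at most $K^2\vartheta^{-2}$ such terms. Hence
\[
\sqrt n\,\E H(X_t')=\gamma\sum_{|b_j|>\vartheta}\E H(b_j\xi_1)+o(1).
\]
Each $H(X_t')$ has second moment $O_\vartheta(n^{-1/2})$ and is independent of all but $O_\vartheta(1)$ of the others. So the variance of $n^{-1/2}\sum'H(X'_t)$ tends to zero.

Next,
\[
|H(X_t)-H(X_t')|\le|H(X_t'')|+C|X_t''|\,I(X_t'\ne0).
\]
Split $X_t''=Y_1+Y_2$, where $Y_1$ contains the outliers with $|\xi|\le\vartheta^{-1/4}$. Both means are $O_\vartheta(n^{-1/2})$, since $|\sum_jb_j|\le K$. Therefore
\[
\E|H(X''_t)|\le C\,\E(Y_1^4+Y_2^2)\le Cn^{-1/2}\big[\vartheta+\E\xi_1^2I(|\xi_1|>\vartheta^{-1/4})\big]+O_\vartheta(n^{-1}).
\]
By independence, $\E|X_t''|I(X_t'\ne0)=O_\vartheta(n^{-3/4})$. Finally,
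\[
\sum_{|b_j|\le\vartheta}\E|H(b_j\xi_1)|\le C\,\E\,\xi_1^2\min(1,\vartheta^2\xi_1^2).
\]
Letting $n\to\infty$ and then $\vartheta\to0$ proves (3.24). \qed

\subsection{Proof of Theorem 2.2}

By (2.2), $\bm f=\hat{\bm\nu}/n'$ tends to $\bm p(1)$ in probability. The function $\sum_jp_j(1)\ln p_j(\theta)$ has its only maximum at $\theta=1$, and it tends to $-\infty$ as $\theta\to0$ or $\theta\to\infty$. So $\hat\theta_n\to1$ in probability.

By the implicit function theorem, $\hat\theta_n=\theta(\bm f)$ with probability tending to one. Here $\theta(\cdot)$ is smooth near $\bm p(1)$, and $\theta(\bm p(\sigma))=\sigma$ for $\sigma$ near $1$. Its derivative at $\bm p(\sigma)$ is $\bm p'^\top\bm P^{-1}/(\bm p'^\top\bm P^{-1}\bm p')$. Thus the map
\[
\bm f\mapsto\bm P^{-1/2}(\theta(\bm f))\,[\bm f-\bm p(\theta(\bm f))]
\]
vanishes at $\bm p(\sigma)$ and has derivative $\bm\Psi(\sigma)$ there. Expand it at $\bm p(\bar\theta_n)$, using (2.1) for the linear term and (2.2) for the remainder. We get
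\[
\hat\chi^2_n=\Big|\bm\Psi(\bar\theta_n)\frac{\bm\nu-n'\bm p(\bar\theta_n)}{\sqrt{n'}}+\bm\Psi\big[\gamma\bm\delta(\Pi)+V_n\bm d\big]+o_P(1+\Lambda_n)\Big|^2 .
\]

The vector $\bm\nu$ is multinomial. So the first summand converges in law to a centered normal vector with covariance $\bm E_m-\bm\alpha\bm\alpha^\top-\sqrt{\bm p}\sqrt{\bm p}^{\,\top}$. This matrix is a projection of rank $m-2$. The second summand lies in its range, because the components of $\bm\delta(\Pi)$ and of $\bm d$ sum to zero.

In case (i) we have $\Lambda_n\to0$. In case (ii), $V_n\sim\Lambda_n\to\kappa^5$. In case (iii), $V_n\sim\Lambda_n=p^5n^{-9/2}\to\infty$. Since $\bm\delta(\Pi)$ is bounded, the three assertions follow.

It remains to check that $\bm\Psi\bm d\ne\bm0$, that is, that $\bm d$ is not a multiple of $\bm p'(1)$. For $j<m$, the sums of the first $j$ components of these two vectors are $\frac4{15}(3-x_j^2)x_j\varphi(x_j)$ and $-2x_j\varphi(x_j)$. Their ratio takes different values at $j=1$ and $j=2$. \qed

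\begin{thebibliography}{99}

\bibitem{Berk} Berk K.N. Consistent autoregressive spectral estimates. Ann. Statist., 1974, v.~2, p.~489--502.

\bibitem{B1} Boldin M.V. On symmetrized Pearson's type test in autoregression with outliers: robust testing of normality. arXiv:2003.07878.

\bibitem{B2} Boldin M.V. On symmetrized Pearson's type test for normality of autoregression: power under local alternatives. arXiv:2004.06467.

\bibitem{B3} Boldin M.V. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903.

\bibitem{BP} Boldin M.V., Petriev M.N. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. Math. Methods Statist., 2018, v.~27, No.~4.

\bibitem{BM} Breuer P., Major P. Central limit theorems for non-linear functionals of Gaussian fields. J. Multivariate Anal., 1983, v.~13, p.~425--441.

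\bibitem{CL} Chen G., Lockhart R.A. Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist., 2001, v.~29, p.~748--762.

\bibitem{EN} Engler E., Nielsen B. The empirical process of autoregressive residuals. Econometrics J., 2009, v.~12, p.~367--381.

\bibitem{GS} Gohberg I.C., Semencul A.A. On the inversion of finite Toeplitz matrices and their continuous analogs. Mat. Issled., 1972, v.~7, No.~2, p.~201--223.

\bibitem{LW} Lee S., Wei C.-Z. On residual empirical processes of stochastic regression models with applications to time series. Ann. Statist., 1999, v.~27, p.~237--261.

\bibitem{M} Mammen E. Empirical process of residuals for high-dimensional linear models. Ann. Statist., 1996, v.~24, p.~307--335.

\bibitem{MY} Martin R.D., Yohai V.J. Influence functionals for time series. Ann. Statist., 1986, v.~14, p.~781--818.

\bibitem{NP} Nourdin I., Peccati G. Normal Approximations with Malliavin Calculus. Cambridge Univ. Press, 2012.

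\bibitem{Z} Zygmund A. Trigonometric Series, 3rd ed. Cambridge Univ. Press, 2002.

\end{thebibliography}

\end{document}
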